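# On Hereditary Distributional Discrepancy: Nearly Optimal Experimental Design for General Assignment Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional discrepancy minimization (DDM) problem asks for a random treatment assignment $z$ with prescribed marginals that minimizes $\|\mathrm{Cov}(Bz)\|$. Rao and Zhang (2025) showed that its optimum is NP-hard to approximate. We compete instead with the *hereditary* optimum, the largest optimum of any subpopulation. When each unit is treated with a small probability $p$, the known guarantees can exceed this benchmark by a factor of order $1/p$. We reduce the factor to $O(\log^2(1/p))$, for any number of units and covariates. First, we give an eigenvalue formula that determines the hereditary optimum of every instance within this factor. Second, we give a deterministic polynomial-time algorithm whose design attains the formula up to a constant and is almost as robust as independent assignment. Both results allow a different probability for each unit.

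## 1 INTRODUCTION

A good randomized experiment balances the observed covariates while leaving enough randomness to guard against unobserved ones. Harshaw et al. (2024) expressed both goals through the DDM problem. Each unit is a column of a matrix $B$, and the experimenter seeks a random signing $z$, with given marginals, for which $\|\mathrm{Cov}(Bz)\|$ is small. Their Gram–Schmidt Walk (GSW) design bounds this norm by the largest squared column length.

For equal assignment probabilities, this bound has a strong optimality property. On every instance there is a subpopulation, namely the unit with the longest column, on which no design does better.

That property is lost when treatment is rare, as it is for an expensive or risky intervention. A unit treated with probability $p$ forces a variance of only about $4p$ times its squared length. Rao and Zhang (2025) pointed out the weakness of the GSW bound in this regime. They proved that instance optimality is NP-hard, and used multiplicative weights (MWU) to match the better of the GSW and Bernoulli bounds up to constants.

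This leaves a basic question: *for general assignment probabilities, which property of the covariates determines the balance that can be guaranteed?* We answer it up to a dimension-free polylogarithmic factor.

### 1.1 Our Contributions

First, we characterize the hereditary optimum. Take a group of units of which about $k$ will be treated, and compute the $k$-th largest eigenvalue of its imbalance covariance under independent assignment. Let $\Lambda$ be the largest value obtained over all groups and all $k$. We prove that the hereditary optimum lies between $\Omega(\Lambda/\log^2(1/p))$ and $16\Lambda$. Informally, $k$ treated units can cancel about $k$ principal components, and no design can do much more. We also show that the formula must lose a nearly logarithmic factor.

Second, we construct a design with objective $O(\Lambda)$ in deterministic polynomial time, without computing $\Lambda$. The algorithm lists the entire distribution, so its covariance is known exactly. For any fixed $\gamma>0$, we can also require that no outcome vector has more than $1+\gamma$ times its variance under the Bernoulli design.

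Third, we show that the gain is not available from the existing bounds. We define an idealized ridge bound that is at least as good as the Bernoulli, GSW and MWU guarantees. Our guarantee is never worse than it by more than a constant factor, and is sometimes better by a factor of order $1/p$.

### 1.2 Related Work

**Distributional Discrepancy and Experimental Design.** The GSW algorithm is due to Bansal et al. (2018), and its sharp covariance bound to Harshaw et al. (2024). Zhang (2022) and Rao and Zhang (2025) proved hardness of DDM. The latter paper is the closest to ours, and we take from it the MWU reduction from the operator norm to weighted traces. Wang and Li (2026) obtain sharp worst-case covariance bounds for unbiased sparsification, and instance-optimal ones for certain partition constraints. In their problem the weights and inclusion probabilities of the units may be chosen freely.

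**Hereditary Discrepancy.** Hereditary benchmarks go back to Lovász et al. (1986), and Bansal (2010) gave the first efficient algorithm competing with one. Chazelle and Lvov (2001), Larsen (2019) and Matoušek et al. (2020) relate hereditary discrepancy to spectral quantities. Larsen's algorithm, like ours, moves orthogonally to leading eigenvectors. These results concern balanced colorings, and their approximation factors grow with the size of the matrix. For the covariance norm, the corresponding benchmark is the largest squared column length, which does not reflect $p$.

**Rounding.** Enforcing linear constraints and releasing them as variables become integral is the method of Beck and Fiala (1981), and of the cube method of Deville and Tillé (2004). Our step direction and quadratic potential follow Bansal et al. (2016), Bansal (2019) and the oracle of Rao and Zhang (2025). We keep the support small by Carathéodory recombination, as in Litterer and Lyons (2012). The new ingredient is the release rule, which depends on the *law* of the walk and not on its realized position. Our lower bound uses an entropy inequality of the kind that Russo and Zou (2016) use to control selection bias.

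**Roadmap.** Sections 2 and 3 fix the notation and the benchmark. Section 4 states the results, and Section 5 describes the algorithm. Complete proofs are in the Supplementary Materials.

## 2 NOTATIONS

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the vector and trace inner products, and $\preceq$ for the Loewner order. For a positive semidefinite matrix $A$, $\lambda_k(A)$ is its $k$-th largest eigenvalue, taken to be zero when $k$ exceeds the dimension.

The matrix $B\in\mathbb R^{m\times n}$ is nonzero, its columns are $b_1,\dots,b_n$, and $\|B\|_{1,2}=\max_i\|b_i\|$. We do not normalize $B$. For $p\in(0,1)^n$, put

$$z_0=2p-\mathbf 1,\qquad \delta_i=4p_i(1-p_i),\qquad D=\mathrm{diag}(\delta_1,\dots,\delta_n).$$

Our approximation factors are expressed through

$$p_{\min}=\min_i\min\{p_i,1-p_i\},\qquad N=\min\{2n,\ 1/p_{\min}\},\qquad \ell=\ln(2eN).$$

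Running times count real arithmetic operations, exponentials and symmetric eigendecompositions.

## 3 PROBLEM SETUP

A *feasible design* is a distribution of $z\in\{\pm1\}^n$ with $\Pr(z_i=1)=p_i$ for every $i$. The Bernoulli design has independent coordinates and covariance $D$.

Unit $i$ has fixed potential outcomes $y_i^1$ and $y_i^0$. Under a feasible design, the Horvitz–Thompson estimator $\hat\tau$ of the average treatment effect (ATE) is unbiased, and

$$\mathrm{MSE}(\hat\tau)=\frac{1}{4n^2}\,\mu^\top\mathrm{Cov}(z)\,\mu,\qquad \mu_i=\frac{y_i^1}{p_i}+\frac{y_i^0}{1-p_i}. \tag{1}$$

Thus $\|\mathrm{Cov}(Bz)\|/(4n^2)$ is the worst-case MSE over the ellipsoid $\{\mu=B^\top\beta:\|\beta\|\le1\}$. This covers linear models, kernel models and the augmented covariate matrix of Harshaw et al. (2024).

### 3.1 The Hereditary DDM Problem

Define

$$\mathrm{OPT}(B,p)=\min_{\text{feasible designs}}\|\mathrm{Cov}(Bz)\|,\qquad H(B,p)=\max_{S\subseteq[n]}\mathrm{OPT}(B_S,p_S).$$

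Here $(B_S,p_S)$ retains the units in $S$, with their original probabilities. We call $H$ the *hereditary distributional discrepancy*.

Say that an upper bound on $\mathrm{OPT}$, valid for all instances, is *monotone* if deleting a unit never increases it. The Bernoulli, GSW and MWU guarantees are monotone. By its definition, $H$ is the smallest monotone bound. Competing with $H$ therefore means competing, on each instance, with every monotone guarantee, including those that take exponential time to attain.

**Problem 3.1.** Given $B$ and $p$, efficiently find a feasible design for which $\|\mathrm{Cov}(Bz)\|/H(B,p)$ is small.

We cannot replace $H$ by $\mathrm{OPT}$, because it is NP-hard to decide whether $\mathrm{OPT}=0$ (Rao and Zhang, 2025).

### 3.2 Sub-Optimality of the Existing Guarantees

Consider the idealized bound

$$\mathrm{Ridge}(B,p)=\min\big\{\|B(D^{-1}+Q)^{-1}B^\top\|:\ Q\succeq0,\ Q_{ii}\le1\text{ for all }i\big\}.$$

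Taking $Q=0$ and $Q=B^\top B/\|B\|_{1,2}^2$ shows that

$$\mathrm{Ridge}(B,p)\le\min\{\|BDB^\top\|,\ \|B\|_{1,2}^2\}.$$

So it is at most the Bernoulli, GSW and MWU guarantees. It is also at most the bound obtained from the GSW inequality $\mathrm{Cov}(z)\preceq Q^{-1}$, for any augmented Gram matrix $Q$.

**Proposition 3.2.** *Let $p_0\in(0,1)$ and $\delta_0=4p_0(1-p_0)$. There is a matrix $B$ with unit columns such that, for $p=p_0\mathbf 1$,*

$$H(B,p)\le64\,\delta_0\qquad\text{and}\qquad \mathrm{Ridge}(B,p)\ge1/2 .$$

A single unit already gives $H\ge\delta_0\|B\|_{1,2}^2$. Hence the worst-case ratio of the GSW, MWU or ridge guarantee to $H$ has order exactly $1/\delta_0$.

## 4 OUR RESULTS

### 4.1 A Spectral Characterization

For $q\in\mathbb R_{\ge0}^n$, let $M(q)=\sum_iq_ib_ib_i^\top$. Define

$$\Lambda(B,p)=\max\Big\{\lambda_k\big(M(q)\big):\ k\in\{1,2,\dots\},\ \ 0\le q_i\le\delta_i\text{ for all }i,\ \ \sum_iq_i\le k\Big\}. \tag{2}$$

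If $q_i=\delta_i$ on $S$ and $q_i=0$ elsewhere, then $M(q)$ is the Bernoulli covariance of the subpopulation $S$. For rare treatments, $\sum_iq_i$ is about four times the expected number of treated units in $S$.

**Theorem 4.1.** *For every $B\in\mathbb R^{m\times n}$ and $p\in(0,1)^n$,*

$$\frac{\Lambda(B,p)}{200\,\ell^2}\ \le\ H(B,p)\ \le\ 16\,\Lambda(B,p).$$

Choosing $q$ supported on one unit, and using $\lambda_k\le\mathrm{tr}/k$, gives

$$\max_i\delta_i\|b_i\|^2\ \le\ \Lambda\ \le\ \min\{\|BDB^\top\|,\ \|B\|_{1,2}^2\}. \tag{3}$$

For equal probabilities, $\Lambda$ is therefore exactly the GSW bound. In general it can be far below both terms on the right. For example, let every $\delta_i$ equal $\delta_0$, and let $B$ have one column $(1,0)^\top$ and $\lceil\delta_0^{-2}\rceil$ columns $(0,\sqrt{\delta_0})^\top$. Both terms are at least $1$, while $\Lambda=\delta_0$.

**Proposition 4.2.** *For every instance, $\Lambda(B,p)\le2\,\mathrm{Ridge}(B,p)$.*

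The factor $\ell^2$ in Theorem 4.1 cannot be replaced by any power of $\ell$ below one.

**Proposition 4.3.** *There are instances with a common assignment probability and $\ell\to\infty$ for which $\Lambda/H=\Omega(\ell/\ln^2\ell)$.*

### 4.2 An Efficient Design

**Theorem 4.4.** *Given $B$, $p$, an integer $L\ge2$ and $\epsilon\in(0,1)$, Algorithm 1 returns a feasible design with*

$$\mathrm{Cov}(z)\preceq(1+\epsilon)\frac{L}{L-1}\,D,\qquad \|\mathrm{Cov}(Bz)\|\le(1+\epsilon)\frac{4L^2}{L-1}\,\Lambda(B,p).$$

*The algorithm is deterministic and runs in time polynomial in $m$, $n$, $1/\epsilon$ and $\log L$. It outputs at most $(n+1)(n+2)/2$ assignments together with their probabilities.*

Taking $L=1+\lceil3/\gamma\rceil$ and $\epsilon=\gamma/3$, and applying Theorem 4.1, gives our answer to Problem 3.1.

**Corollary 4.5.** *For any $\gamma\in(0,1)$, one can construct in time polynomial in $m$, $n$ and $1/\gamma$ a feasible design with*

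$$\mathrm{Cov}(z)\preceq(1+\gamma)D,\qquad \|\mathrm{Cov}(Bz)\|=O\!\left(\gamma^{-1}\log^2\min\{2n,\,1/p_{\min}\}\right)\cdot H(B,p).$$

The designs that define $H$ need not be robust or efficiently computable. Ours has both properties.

**Estimating the ATE.** Let $X$ be the covariate matrix, with rows $x_i^\top$.

**Proposition 4.6.** *Use the design of Theorem 4.4 with $B=X^\top$. Then $\hat\tau$ is unbiased, and for every outcome vector $\mu$ and every $\phi\in(0,1)$,*

$$4n^2\,\mathrm{MSE}(\hat\tau)\le\frac{(1+\epsilon)L}{L-1}\ \min_\beta\left\{\frac1\phi\sum_i\delta_i(\mu_i-x_i^\top\beta)^2+\frac{4L\,\Lambda(X^\top,p)}{1-\phi}\|\beta\|^2\right\}.$$

This has the ridge-regression form of the GSW variance bound. The residuals now carry their Bernoulli variances, and the penalty scales with $\Lambda$ in place of $\max_i\|x_i\|^2$.

## 5 OUR ALGORITHM

Write $\kappa=L/(L-1)$. For a feasible design $\mathcal D$ and a number $\eta>0$, define

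$$C_\eta(\mathcal D)=\begin{pmatrix}\kappa^{-1}D^{-1/2}\mathrm{Cov}(z)D^{-1/2}&0\\0&\eta^{-1}\mathrm{Cov}(Bz)\end{pmatrix}.$$

The two blocks measure robustness and balance. We use matrix multiplicative weights (Arora and Kale, 2007) to seek a design for which this matrix has norm at most about one. Since $\Lambda$ is unknown, we increase $\eta$ until we succeed.

To *compress* a finite distribution on $\mathbb R^n$ means to reweight it onto at most $(n+1)(n+2)/2$ of its atoms, keeping all moments of degree at most two. This takes polynomial time. While there are more atoms than that, their vectors of monomials of degree at most two are linearly dependent. We move the weights along a dependence until one of them vanishes.

> **Algorithm 1: Design$(B,p,L,\epsilon)$**
>
> 1. Set $\epsilon'=\epsilon/4$, $\alpha=\epsilon'/n^2$, $T=\lceil n^2\ln(n+m)/\epsilon'^2\rceil$ and $\eta=\max_i\delta_i\|b_i\|^2$.
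> 2. For $t=1,\dots,T$, let $W_1,W_2$ be the diagonal blocks of $\exp\big(\alpha\sum_{s<t}C_\eta(\mathcal D_s)\big)$, and set
> $$\mathcal D_t=\mathrm{Oracle}\big(\kappa^{-1}D^{-1/2}W_1D^{-1/2},\ W_2/\eta\big).$$
> 3. Let $\mathcal D$ be the uniform mixture of $\mathcal D_1,\dots,\mathcal D_T$.
> 4. If $\|C_\eta(\mathcal D)\|\le1+2\epsilon'$, compress $\mathcal D$ and return it. Otherwise multiply $\eta$ by $1+\epsilon'$ and go to line 2.

### 5.1 The Oracle

**Theorem 5.1.** *For positive semidefinite $G\in\mathbb R^{n\times n}$ and $W\in\mathbb R^{m\times m}$, Algorithm 2 returns in polynomial time a feasible design with*

$$\langle\mathrm{Cov}(z),G\rangle+\langle\mathrm{Cov}(Bz),W\rangle\le\kappa\langle D,G\rangle+4\kappa L\,\Lambda(B,p)\,\mathrm{tr}(W).$$

The oracle maintains a distribution of a point $x\in[-1,1]^n$ with mean $z_0$. Coordinate $i$ is *alive* at $x$ if $|x_i|<1$. The oracle also maintains a subspace $\mathcal U\subseteq\mathbb R^m$ of directions that are kept exactly balanced. We write $P$ for the orthogonal projection onto the current $\mathcal U$.

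> **Algorithm 2: Oracle$(G,W)$**
>
> Set $V=W^{1/2}B$ and $\mathcal U=\mathbb R^m$, and let $\mathcal D$ be the point mass at $z_0$. For $a=n,n-1,\dots,1$:
>
> 1. **Release.** Let $q_i=\mathbb E_{\mathcal D}[1-x_i^2]$. While $\dim\mathcal U>a/L$, choose a unit vector $\theta\in\mathcal U$ minimizing $\theta^\top V\mathrm{diag}(q)V^\top\theta$, and replace $\mathcal U$ by $\mathcal U\cap\theta^\perp$.
> 2. **Split.** Let $A=G+V^\top(I-P)V$. For each atom $x$ with exactly $a$ alive coordinates, find $y\ne0$ supported on those coordinates such that
> $$PVy=0,\qquad y^\top Ay\le\kappa\sum_iA_{ii}y_i^2. \tag{4}$$
> Replace $x$ by the two endpoints of the segment $(x+\mathbb Ry)\cap[-1,1]^n$, weighted to have mean $x$.
> 3. **Compress** $\mathcal D$.
>
> Return $\mathcal D$.

All atoms share the subspace $\mathcal U$. This is what lets us use $\Lambda$. At an individual atom, a unit that began with a tiny probability may have $x_i=0$, so its remaining variance can far exceed $\delta_i$. The averaged variances always satisfy $q_i\le\delta_i$, so definition (2) applies to them. Each released direction is charged once, for its averaged variance at the time of release.

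## 6 CONCLUDING REMARKS

For general assignment probabilities, one eigenvalue formula determines the best monotone guarantee for the DDM problem up to a factor $O(\log^2(1/p_{\min}))$. An efficient and robust design attains the formula up to a constant.

Some questions remain open. The worst-case ratio $\Lambda/H$ lies between $\ell^{1-o(1)}$ and $O(\ell^2)$, and we have not determined its exponent. Proposition 4.3 limits only the formula, so it does not exclude an efficient design within a constant factor of $H$. Likewise, Proposition 3.2 concerns the guarantees of earlier designs, and not their realized performance.

Our results control second moments only. Randomization tests and tail bounds may call for a design with a larger support. We have not optimized the constants or the running time, and we report no experiments.

# Supplementary Materials

## A Proof of the Lower Bound in Theorem 4.1

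We put the vectors in isotropic position and group them by length. We then bound the total variance of each group by testing designs on a random subpopulation.

### A.1 Normalization

Replacing $(b_i,z_i,p_i)$ by $(-b_i,-z_i,1-p_i)$ changes neither $H$ nor $\Lambda$. So assume $p_i\le1/2$ for all $i$, and let $\xi_i=(1+z_i)/2\in\{0,1\}$.

Let $k$ and $q$ attain the maximum in (2), and set $u_i=q_i/4$. The top $k$ eigenvalues of $M(u)$ are at least $\Lambda/4>0$. Projecting onto their eigenvectors and rescaling gives a linear map $\Psi:\mathbb R^m\to\mathbb R^k$ with $\|\Psi\|^2\le4/\Lambda$, such that the vectors $v_i=\Psi b_i$ satisfy

$$\sum_iu_iv_iv_i^\top=I_k,\qquad 0\le u_i\le p_i,\qquad\sum_iu_i\le k/4. \tag{5}$$

Put $h=H/\Lambda$. By the definition of $H$, we can fix for each $S\subseteq[n]$ a feasible design $\mathcal D_S$ on $S$ with

$$\mathrm{Cov}\Big(\sum_{i\in S}\xi_iv_i\Big)\preceq hI_k. \tag{6}$$

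Taking $S=\{i\}$ gives

$$p_i\|v_i\|^2\le2h. \tag{7}$$

For $J\subseteq[n]$, write $t(J)=\sum_{i\in J}u_i\|v_i\|^2$. Then $t([n])=k$.

### A.2 Groups with Small Total Probability

**Claim A.1.** *If $\sum_{i\in J}p_i\le1/2$, then $t(J)\le4hk$.*

*Proof.* Fix a unit vector $\theta$, let $c_i=\langle\theta,v_i\rangle$, and take $S=\{i\in J:c_i>0\}$. All products $c_ic_j\xi_i\xi_j$ with $i,j\in S$ are nonnegative. By (6) and Cauchy–Schwarz,

$$h\ge\mathrm{Var}\Big(\sum_{i\in S}c_i\xi_i\Big)\ge\sum_{i\in S}p_ic_i^2-\Big(\sum_{i\in S}p_ic_i\Big)^2\ge\frac12\sum_{i\in S}p_ic_i^2.$$

The same argument applies to $-\theta$, so $\sum_{i\in J}p_ic_i^2\le4h$. Sum over $\theta$ in an orthonormal basis, and use $u_i\le p_i$. ∎

### A.3 Groups of Comparable Length

**Lemma A.2.** *Let $R>0$. Suppose that $p_i\ge1/N$ and $R\le\|v_i\|^2<2R$ for every $i\in J$. Then*

$$t(J)\le20\,\ell hk\,\big(1+\pi\ell/R\big).$$

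We select the subpopulation by a random halfspace. The treated units must then correlate with the normal of that halfspace. A sparse assignment carries little information about the normal, so this correlation forces a large variance.

*Proof.* Set

$$s=\min\{1,\ R/(\pi\ell)\},\qquad w_i=su_i,\qquad \sigma=\sum_{i\in J}w_i\|v_i\|.$$

We may assume $\sigma>0$. Consider the following experiment.

1. Form $F\subseteq J$ by including each $i$ independently with probability $w_i/p_i\le1$.
2. Independently draw $g\sim\mathcal N(0,I_k)$, and let $S=\{i\in F:\langle g,v_i\rangle>0\}$.
3. Draw $\xi$ from $\mathcal D_S$, and set $\xi_i=0$ outside $S$.

Define

$$Y=\sum_{i\in F}(\xi_i-p_i/2)\,v_i,\qquad \bar Y=\mathbb E[Y\mid F,g]=\frac12\sum_{i\in F}p_i\,\mathrm{sgn}\langle g,v_i\rangle\,v_i.$$

*Correlation.* Since $\mathbb E|\langle g,v_i\rangle|=\sqrt{2/\pi}\,\|v_i\|$,

$$\mathbb E\langle g,Y\rangle=\mathbb E\langle g,\bar Y\rangle=\sigma/\sqrt{2\pi}. \tag{8}$$

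*Second moment.* By (6), $\mathbb E\|Y\|^2\le hk+\mathbb E\|\bar Y\|^2$. Let $\rho_{ij}$ be the cosine of the angle between $v_i$ and $v_j$. The Gaussian sign identity states that

$$\mathbb E\big[\mathrm{sgn}\langle g,v_i\rangle\,\mathrm{sgn}\langle g,v_j\rangle\big]=\tfrac2\pi\arcsin\rho_{ij}.$$

Since $\frac2\pi\rho\arcsin\rho\le\rho^2$ on $[-1,1]$,

$$4\,\mathbb E\|\bar Y\|^2\le\sum_{i\in J}w_ip_i\|v_i\|^2+\sum_{i,j\in J}w_iw_j\|v_i\|\|v_j\|\rho_{ij}^2.$$

The first sum is at most $hk/2$, by (5) and (7). The second equals $\|K\|_F^2$, where $K=\sum_{i\in J}w_iv_iv_i^\top/\|v_i\|$. This matrix has trace $\sigma$, and (5) gives $0\preceq K\preceq(s/\sqrt R)I$. So $\|K\|_F^2\le s\sigma/\sqrt R$, and

$$\mathbb E\|Y\|^2\le\frac98hk+\frac{s\sigma}{4\sqrt R}. \tag{9}$$

*Information.* Let $\hat g=\mathbb E[g\mid F,\xi]$. Condition on $F$, under which $g$ is still standard Gaussian. Consider a value of $\xi$ with conditional probability $\nu>0$. For every $\theta\in\mathbb R^k$, Jensen's inequality gives

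$$e^{\langle\theta,\hat g\rangle}\le\mathbb E\big[e^{\langle\theta,g\rangle}\mid F,\xi\big]\le e^{\|\theta\|^2/2}/\nu.$$

Choosing $\theta=\hat g$ shows that $\|\hat g\|^2\le2\ln(1/\nu)$. Thus $\mathbb E\|\hat g\|^2$ is at most twice the conditional Shannon entropy of $\xi$ given $F$.

Given $F$, the coordinate $\xi_i$ is Bernoulli$(p_i/2)$ for $i\in F$, and is zero otherwise. A Bernoulli$(r)$ variable has entropy at most $r\ln(e/r)$. Subadditivity of entropy now gives

$$\mathbb E\|\hat g\|^2\le2\sum_{i\in J}\frac{w_i}{p_i}\cdot\frac{p_i}2\ln\frac{2e}{p_i}\le\ell\sum_{i\in J}w_i\le\frac{\ell\sigma}{\sqrt R}. \tag{10}$$

*Conclusion.* The vector $Y$ is a function of $(F,\xi)$, so $\mathbb E\langle g,Y\rangle=\mathbb E\langle\hat g,Y\rangle$. By Cauchy–Schwarz, (8)–(10) and the choice of $s$,

$$\frac{\sigma^2}{2\pi}\le\frac{\ell\sigma}{\sqrt R}\Big(\frac98hk+\frac{s\sigma}{4\sqrt R}\Big)\le\frac{9\ell hk\,\sigma}{8\sqrt R}+\frac{\sigma^2}{4\pi}.$$

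Hence $\sigma\sqrt R\le\frac{9\pi}{2}\ell hk$. Finally,

$$t(J)\le\frac{\sqrt{2R}\,\sigma}{s}\le\frac{9\pi}{\sqrt2}\cdot\frac{\ell hk}{s}\le20\,\ell hk\,(1+\pi\ell/R).\qquad∎$$

### A.4 Summing Over the Groups

We may assume $h\le1/2$, since otherwise the bound holds. Divide the units into three kinds.

- The set $J_0=\{i:p_i<1/N\}$ is empty unless $N=2n$. In either case its total probability is at most $1/2$, so $t(J_0)\le4hk$ by Claim A.1.
- The other units with $\|v_i\|^2<2$ contribute at most $k/2$, by (5).
- The remaining units satisfy $2\le\|v_i\|^2\le N$, by (7). They form at most $\log_2N\le\ell/\ln2$ groups as in Lemma A.2, with $R=2,4,8,\dots$.

The reciprocals of these values of $R$ sum to at most one. Therefore

$$k=t([n])\le\frac k2+4hk+20\,\ell^2hk\Big(\frac1{\ln2}+\pi\Big)\le\frac k2+100\,\ell^2hk.$$

This gives $h\ge1/(200\ell^2)$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

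**Claim B.1.** *Let $A\in\mathbb R^{a\times a}$ be positive semidefinite, and let $\mathcal F\subseteq\mathbb R^a$ be a subspace of codimension at most $a/L$. Then some nonzero $y\in\mathcal F$ satisfies $y^\top Ay\le\kappa\sum_iA_{ii}y_i^2$.*

*Proof.* Suppose first that every $A_{ii}$ is positive. After rescaling the coordinates, which preserves $\dim\mathcal F$, we may assume $A_{ii}=1$. The values $y^\top Ay$ over an orthonormal basis of $\mathcal F$ sum to at most $\mathrm{tr}(A)=a$. The basis has at least $a/\kappa$ vectors, so one value is at most $\kappa$.

For general $A$, apply this case to $A+tI$ and normalize $y$ to unit length. Then take a convergent subsequence as $t\downarrow0$. ∎

Such a $y$ can be computed as a least eigenvector of the quadratic form $y^\top Ay-\kappa\sum_iA_{ii}y_i^2$ on $\mathcal F$.

**Feasibility and running time.** After the release step, the condition $PVy=0$ imposes at most $a/L$ linear constraints. Claim B.1, applied to the alive coordinates, therefore supplies a solution of (4).

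Each endpoint created by a split has at least one fewer alive coordinate, and compression creates no new atoms. By induction, every atom has at most $a$ alive coordinates at the start of round $a$. All steps preserve the mean $z_0$, so the output is a feasible design.

There are $n$ rounds, at most $m$ releases, and $O(n^2)$ atoms at any time. The running time is thus polynomial.

**The potential.** At any moment, let $q_i=\mathbb E[1-x_i^2]$ and $A=G+V^\top(I-P)V$. Define

$$\Phi=\mathbb E\big[(x-z_0)^\top(G+V^\top V)(x-z_0)\big]+\kappa\sum_iA_{ii}q_i.$$

Initially $x=z_0$ and $P=I$, so $\Phi=\kappa\langle D,G\rangle$. At termination $q=0$, so $\Phi$ equals the left side of the inequality in Theorem 5.1. We bound the change caused by each kind of step.

*Compression.* The potential depends on the distribution only through its first two moments, so it does not change.

*Splitting.* An atom $x$ becomes $x+\zeta y$, where $\mathbb E\zeta=0$. Since $PVy=0$, we have $y^\top(G+V^\top V)y=y^\top Ay$. Per unit of the atom's probability, $\Phi$ changes by

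$$\mathbb E[\zeta^2]\Big(y^\top Ay-\kappa\sum_iA_{ii}y_i^2\Big)\le0.$$

*Releasing.* Suppose that $\theta$ is released in round $a$, from a subspace of dimension $j$. Then $A$ increases by $V^\top\theta\theta^\top V$, so $\Phi$ increases by $\kappa\,\theta^\top V\mathrm{diag}(q)V^\top\theta$.

Let $k=\lceil j/2\rceil$, so that $2k-1\le j\le2k$. The vector $\theta$ minimizes the quadratic form over the unit sphere of a $j$-dimensional subspace. Apply the Courant–Fischer theorem, and then the singular value inequality $\sigma_{2k-1}(XY)\le\sigma_k(X)\sigma_k(Y)$. This gives

$$\theta^\top V\mathrm{diag}(q)V^\top\theta\le\lambda_j\big(W^{1/2}M(q)W^{1/2}\big)\le\lambda_k(W)\,\lambda_k\big(M(q)\big).$$

By Jensen's inequality, $q_i\le1-(\mathbb Ex_i)^2=\delta_i$. Every atom has at most $a$ alive coordinates, so

$$\sum_iq_i\le a<Lj\le2Lk.$$

Thus $q/(2L)$ is admissible in (2) with index $k$, and $\lambda_k(M(q))\le2L\Lambda$.

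Each dimension $j\in[m]$ occurs in at most one release. The total increase of $\Phi$ is therefore at most

$$2\kappa L\Lambda\sum_{j=1}^m\lambda_{\lceil j/2\rceil}(W)\le4\kappa L\Lambda\,\mathrm{tr}(W).\qquad∎$$

### B.2 Proof of Theorem 4.4

Let $\eta_0=\max_i\delta_i\|b_i\|^2$ and $\eta_*=4\kappa L\Lambda$. By (3), $\eta_0\le\Lambda\le n\eta_0$.

For any feasible design, the first block of $C_\eta$ has trace at most $n$. By Cauchy–Schwarz,

$$\mathrm{tr}\,\mathrm{Cov}(Bz)\le n\sum_i\delta_i\|b_i\|^2\le n^2\eta_0.$$

So $0\preceq C_\eta\preceq n^2I$ whenever $\eta\ge\eta_0$.

Consider a pass with $\eta\ge\eta_*$. Write $C_t=C_\eta(\mathcal D_t)$ and $Z_t=\exp(\alpha\sum_{s\le t}C_s)$. Theorem 5.1 gives

$$\langle C_t,Z_{t-1}\rangle\le\mathrm{tr}(W_1)+\frac{\eta_*}{\eta}\,\mathrm{tr}(W_2)\le\mathrm{tr}(Z_{t-1}).$$

Since $0\preceq\alpha C_t\preceq\epsilon'I$, we have $e^{\alpha C_t}\preceq I+(1+\epsilon')\alpha C_t$. The Golden–Thompson inequality, $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$, then yields

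$$\mathrm{tr}(Z_t)\le\big(1+(1+\epsilon')\alpha\big)\,\mathrm{tr}(Z_{t-1}).$$

Iterating from $\mathrm{tr}(Z_0)=n+m$ and taking logarithms,

$$\Big\|\frac1T\sum_{t=1}^TC_t\Big\|\le1+\epsilon'+\frac{\ln(n+m)}{\alpha T}\le1+2\epsilon'.$$

All the $\mathcal D_t$ have mean $z_0$. Their mixture $\mathcal D$ is therefore feasible, and $C_\eta(\mathcal D)=\frac1T\sum_tC_t$. So this pass is accepted.

The algorithm consequently stops after $O(\epsilon^{-1}\log(nL))$ passes, with $\eta\le(1+\epsilon')\eta_*$. Both bounds follow from the test in line 4, because $(1+2\epsilon')(1+\epsilon')\le1+\epsilon$. The final compression preserves the mean and the covariance. ∎

### B.3 Proof of the Upper Bound in Theorem 4.1

Theorem 4.4 with $L=2$ and $\epsilon\downarrow0$ gives $\mathrm{OPT}(B,p)\le16\Lambda(B,p)$. This also holds trivially for a zero matrix. Apply it to each subpopulation, and note from (2) that $\Lambda(B_S,p_S)\le\Lambda(B,p)$. ∎

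## C Comparisons and Examples

### C.1 Proof of Proposition 4.2

Let $Q$ attain $\rho=\mathrm{Ridge}(B,p)$. Then

$$B^\top B\preceq\rho\,(D^{-1}+Q). \tag{11}$$

Take $k$ and $q$ admissible in (2), and let $E=\mathrm{diag}(q)^{1/2}$. We have $ED^{-1}E\preceq I$ and $\mathrm{tr}(EQE)\le k$. Hence

$$\lambda_k(M(q))=\lambda_k(EB^\top BE)\le\rho\,\big(1+\lambda_k(EQE)\big)\le2\rho.\qquad∎$$

### C.2 Proof of Proposition 3.2

**Construction.** Let $r=\lceil1/\delta_0\rceil$. For a large integer $s$, set

$$m_j=s^{4^j}\quad(j=1,\dots,r),\qquad m=\sum_jm_j,\qquad n=\lceil m/\delta_0\rceil.$$

Choose $G_j\in\{\pm m_j^{-1/2}\}^{m_j\times n}$ so that distinct columns of $G_j$ have inner product at most $m_j^{-1/3}$ in absolute value. With independent random signs, a given pair fails with probability at most $2\exp(-m_j^{1/3}/2)$, by Hoeffding's inequality. For fixed $\delta_0$, $n$ is polynomial in $s$. A union bound therefore shows that such matrices exist for large $s$. We also take $s$ large enough that $4m_1^{-1/3}\le\delta_0$.

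Let $B$ be the vertical stack of the matrices $G_j/\sqrt r$. Its columns have unit length.

**The ridge bound.** Take the inner product of (11) with the projection onto the row space of $B$, which has rank at most $m$. This gives $n\le\rho\,(m/\delta_0+n)\le2\rho n$, so $\rho\ge1/2$.

**The hereditary optimum.** Fix admissible $k$ and $q$. Put $E=\mathrm{diag}(q)^{1/2}$ and $K_j=EG_j^\top G_jE$. Then $\lambda_k(M(q))=r^{-1}\lambda_k(\sum_jK_j)$, and each $K_j$ has trace at most $k$.

The matrices $K_j$ with $m_j\le k/4$ have total rank at most $k/2$. If these are all the blocks, then $\lambda_k(M(q))=0$. Otherwise, let $j_*$ be the first index with $m_{j_*}>k/4$. The trace bound gives $\lambda_{\lceil k/2\rceil}(K_{j_*})\le2$.

For $j>j_*$, the diagonal entries of $K_j$ are at most $\delta_0$. Its off-diagonal part has Frobenius norm at most

$$k\,m_j^{-1/3}\le4m_{j_*}\cdot m_{j_*}^{-4/3}\le\delta_0.$$

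So $\|K_j\|\le2\delta_0$. By Weyl's inequalities, $\lambda_k(M(q))\le(2+2\delta_0r)/r\le4\delta_0$. Hence $\Lambda\le4\delta_0$, and Theorem 4.1 gives $H\le64\delta_0$. ∎

### C.3 Proof of Proposition 4.3

We use two standard facts about the unit sphere in $\mathbb R^d$, with its uniform probability measure. Here $C$ is a universal constant.

- For $0<\gamma<1$, the sphere can be partitioned into at most $(C/\gamma)^d$ cells of equal measure and diameter at most $\gamma$ (Feige and Schechtman, 2002).
- If a set has measure at least $d^{-2}$, then its neighborhood of radius $t=C\sqrt{\ln d/d}$ has measure greater than $1/2$. This is a consequence of Lévy's concentration inequality (Matoušek, 2002, Chapter 14).

**Construction.** Let $d$ be large, and take a partition into $n$ cells with $\gamma=d^{-1/2}$. Subdividing the cells if necessary, we have $2^d\le n\le d^{O(d)}$.

Choose $b_i$ uniformly from cell $i$, independently for each $i$. The matrix $\frac1n\sum_ib_ib_i^\top$ has mean $I/d$, and its expected squared Frobenius distance from that mean is at most $1/n$. So we can fix a choice with $\frac1n\sum_ib_ib_i^\top\succeq I/(2d)$.

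Give every unit the probability $p_0<1/2$ for which $\delta_0=4p_0(1-p_0)=d/n$. Taking $q=\delta_0\mathbf 1$ and $k=d$ in (2) shows that $\Lambda\ge1/2$.

**A design for each subpopulation.** The cells of any $n/d^2$ or more units cover a set of measure at least $d^{-2}$. The $t$-neighborhood of that set has measure greater than $1/2$, so it contains two antipodal points. The units therefore include $i$ and $j$ with

$$\|b_i+b_j\|\le2t+2\gamma.$$

For large $d$ the right side is below $2$, which forces $i\ne j$.

Given $S$, remove such pairs until fewer than $n/d^2$ units remain. Give the two units of each pair the same assignment, so that the pair acts as one unit with vector $b_i+b_j$ and probability $p_0$. By Theorem 4.1 and (3), the pairs have a feasible design with objective at most $16(2t+2\gamma)^2$. Assign the remaining units independently, which adds at most $\delta_0n/d^2=1/d$.

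It follows that $H=O(\ln d/d)$, and so $\Lambda/H=\Omega(d/\ln d)$. Since $\ell=\Omega(d)$ and $\ell=O(d\ln d)$, this ratio is $\Omega(\ell/\ln^2\ell)$. ∎

## D Proof of Proposition 4.6

Unbiasedness follows from feasibility. For any $\beta$, write

$$\mu^\top z=(\mu-X\beta)^\top z+\beta^\top X^\top z.$$

Any two random variables satisfy

$$\mathrm{Var}(U_1+U_2)\le\frac{\mathrm{Var}(U_1)}{\phi}+\frac{\mathrm{Var}(U_2)}{1-\phi}.$$

Bound the two variances by the two inequalities of Theorem 4.4. Substituting into (1) and minimizing over $\beta$ gives the claim. ∎
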